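# The Worst-Case Capacity of Logit Bias: Asymptotically One Bit per Coordinate per Greedy Token

Claude

*Autonomous unpublished manuscript*

## Abstract

A logit bias adapts a frozen language model through one vector, added to the logits at each of $T$ decoding steps. The vector ignores context and has only $d=V-1$ free coordinates for a vocabulary of size $V$, so one may hope to tune it on few prompts. We determine how far this is true in the worst case over base models. Under greedy decoding in exact arithmetic, the VC dimension of logit-bias adaptation is $(1+o(1))\,dT$ as $T\to\infty$, uniformly in $V$. Existing general bounds give $O(dT\log V)$. Removing the logarithm and finding the constant uses tropical convexity and an entropy argument in which the prompts are decoded with random head starts. At temperature $\theta$, with bias entries in $[0,B]$ and $B\ge\theta$, the number of random labels that one coordinate can fit with vanishing error is asymptotically $\Lambda=\min\{T,\,1+\log_2(B\sqrt T/\theta)\}$. In the worst case, $\Theta(d\Lambda/\varepsilon^2)$ training prompts are necessary and sufficient to come within a small $\varepsilon$ of the best bias, even with unlimited rollouts.

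## 1 Introduction

Cohen et al. [1] propose adapting a language model by learning one context-independent logit-bias vector. They prove a population-level reward guarantee under a factorization assumption, emphasize the small number of trained parameters, and leave finite-sample theory to future work. Their analysis concerns sampling, while their evaluation uses greedy decoding.

A finite-sample theory has two resources to account for. Rollouts can be bought with compute, but prompts with verified answers are often scarce. The number of prompts required depends on how many arbitrary labels a bias can fit.

<p align="center"><i>How much can one logit-bias vector memorize, and how many prompts does it take to learn one?</i></p>

Parameter counting gives the wrong answer. The model sees its own tokens, and each token is a measurement of the bias. Over a long completion, the model can read many digits of the bias and use a different digit for each prompt.

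The hard question is how fast this reading can be. A token carries up to $\log_2V$ bits, and for other linear families of logit corrections all of those bits turn into capacity (Proposition 3). We show that for per-token biases the rate is exactly one bit.

**Contributions.** All three results are worst-case over base models.

1. Under greedy decoding, the capacity is $(1+o(1))dT$ as $T\to\infty$, uniformly in the vocabulary size. It is also at most $d\,(T+O(T^{2/3}\log^{1/3}V))$ (Theorem 4).
2. For bounded biases, we find the asymptotic memorization capacity at every temperature $\theta\le B$. At fixed $B$ and fixed $\theta>0$ it is $(\tfrac12+o(1))\,d\log_2T$ (Theorem 6).
3. In the same range, we determine the minimax number of training prompts up to universal constants (Theorem 7). The lower bound applies to every estimator of the bias, even one with white-box access.

## 2 Related work

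**Autoregressive learning.** Joshi et al. [2] show that $T$ steps of generation over a binary alphabet multiply the VC dimension by $O(T)$, and they construct classes attaining this. For larger alphabets their bound has an extra factor $\log V$. Hanneke, Mehalel and Moran [3] classify the possible growth rates for binary alphabets. Doron-Arad, Mehalel and Mossel [4] treat stochastic binary generators. Our greedy lower bound is an instance of the phenomenon in [2], obtained by classical digit extraction [5]. The main new result is the upper bound that matches it.

**Tuning prices and other parameters.** A greedy step under a logit bias is the choice of a unit-demand buyer facing item prices, a setting whose learnability is studied in [6, 7]. Each prompt cuts bias space with at most $V^{T+2}$ hyperplanes, so the framework of Balcan, Sandholm and Vitercik [7] gives pseudo-dimension $O(dT\log V)$. This is the best earlier upper bound that we know for our problem.

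**Tropical geometry and random delays.** The regions of one greedy step form a tropical hyperplane arrangement. Their convexity and their description by degree vectors are known [8, 9], and Lemma 8 is a version of that description. Lemma 10 adapts the induction behind the Sauer–Shelah lemma. We borrow random delays from packet routing [10], and the use of memoryless shifts from [11]. Fixing a policy's random seed in order to apply VC theory is the approach of [12].

## 3 Preliminaries

The vocabulary is $\mathbb V=\{0,\dots,d\}$, with $V=d+1\ge2$. Logarithms and entropies are in base two, $\ln$ is the natural logarithm, and $h$ is the binary entropy function. We write $\mathbb N=\{0,1,\dots\}$.

A *base model* assigns arbitrary logits $\ell(x,y_{1:t-1})\in\mathbb R^V$ to each prompt and prefix. Given a bias $\delta\in\mathbb R^V$ and a temperature $\theta>0$, the next token has law $\operatorname{softmax}((\ell+\delta)/\theta)$. At $\theta=0$, which is *greedy decoding*, it is the smallest maximizer of $\ell+\delta$. Generation lasts $T$ steps and has trajectory law $p_\delta(\cdot\mid x)$.

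**Rewards.** For a prompt distribution $\rho$ and a reward $r\in[0,1]$, let
$$J(\delta)=\mathbb E_{x\sim\rho}\,\mathbb E_{Y\sim p_\delta(\cdot\mid x)}\,r(x,Y).$$
Our lower bounds use the accuracy reward of [1] with binary answers. An answer map $m_x:\mathbb V^T\to\{0,1\}$ is applied to the completion, and the reward indicates whether the result is the correct answer for $x$.

**Definition 1 (Greedy capacity).** Prompts $x_1,\dots,x_n$ are *shattered* if every vector in $\{0,1\}^n$ is the vector of greedy answers under some $\delta\in\mathbb R^V$. The capacity $D(d,T)$ is the largest such $n$ over all base models, prompts and answer maps.

Thresholding a reward gives an answer map, so $D(d,T)$ also bounds the pseudo-dimension for every real-valued reward.

**Bounded biases.** When biases are restricted to $[0,B]^V$, we assume $B>0$ and $0\le\theta\le B$, and set
$$\beta=B/\theta\in[1,\infty],\qquad \Lambda=\min\{T,\ 1+\log(\beta\sqrt T)\}.$$
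Greedy decoding has $\Lambda=T$.

## 4 Construction

### 4.1 A model that reads its own bias

**Proposition 2.** $D(d,T)\ge dT$, even with logits in $[-2,0]$ and biases in $[0,1]^V$.

*Proof.* The prompts are pairs $(i,j)$ with $1\le i\le d$ and $1\le j\le T$. At step $t$, token $0$ has logit $0$, token $i$ has logit $-c_t$, and every other token has logit $-2$, where
$$c_t=2^{-t}+\sum_{s<t}2^{-s}\,\mathbf 1\{y_s=i\}.$$
The answer is $\mathbf 1\{y_j=i\}$. Given labels $b_{ij}$, take $\delta_0=0$ and $\delta_i=\sum_jb_{ij}2^{-j}+2^{-T-1}$. Generation performs bisection on $\delta_i$. By induction, $y_t=i$ exactly when $b_{it}=1$. ∎

### 4.2 Why parameter counting cannot give a matching bound

**Proposition 3.** Let $Q\ge2$ be a power of two, with $kQ\le V$. For some base model, a $k$-dimensional linear space of biases shatters $kT\log Q$ prompts under greedy decoding.

*Proof.* Take $k$ disjoint blocks of tokens, each numbered $0,\dots,Q-1$. Give token $a$ of block $i$ the bias $a\lambda_i$, where $\lambda_i\in[0,1]$.

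On a prompt for block $i$, the model gives all other tokens very low logits and maintains an interval containing $\lambda_i$. Let $c_1<\dots<c_{Q-1}$ divide that interval equally, and give token $a$ the logit $-(c_1+\dots+c_a)$. The scores of tokens $a$ and $a-1$ differ by $\lambda_i-c_a$, so the winner is the number of thresholds below $\lambda_i$. Thus $T$ steps reveal $T\log Q$ binary digits of $\lambda_i$. Use one prompt for each digit. ∎

The factor $\log V$ is therefore necessary for general linear families. Removing it requires the particular geometry of per-token biases.

## 5 Theoretical Analysis

### 5.1 Greedy capacity

**Theorem 4 (One bit per coordinate per token).** There is a universal constant $C$ such that, for all $d,T\ge1$:

(a) $dT\le D(d,T)\le d\,(2T+C\log(2T))$;

(b) $D(d,T)\le d\,\big(T+C\,T^{2/3}(\log V)^{1/3}\big)$.

Moreover,

(c) $\displaystyle\lim_{T\to\infty}\ \sup_{d\ge1}\ \frac{D(d,T)}{dT}=1$.

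*Proof.* See Appendix A.7. ∎

Among any collection of completions, some $d$ determine the rest. The next tokens of $d$ prompts are determined by their histogram, which takes at most $4^d$ values. These two facts give (a).

The count $4^d$ has the right exponential order for a single step, so the factor two has to be removed across steps. We reveal the completions with independent geometric head starts. On average, a completion then has almost the same entropy rate whether it runs slightly ahead of the others or slightly behind them. A completion that runs behind reveals information only through the coordinates that it constrains most tightly. Each coordinate is charged to at most one completion, which gives (b).

For (c), suppose the limiting rate is $\alpha$ bits per coordinate per step. Describing a small random fraction $p$ of the completions costs about $p\alpha d$ bits per step. We show that this description eliminates about $p\alpha d$ dimensions, which saves $p\alpha^2d$ bits per step. Hence $\alpha\le1$.

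### 5.2 Memorization under sampling

**Definition 5.** A model *fits $n$ prompts with error $\eta$* if, for uniformly random $b\in\{0,1\}^n$,
$$\mathbb E_b\ \min_{\delta\in[0,B]^V}\ \frac1n\sum_{i=1}^n\Pr_{Y\sim p_\delta(\cdot\mid x_i)}\big[m_{x_i}(Y)\ne b_i\big]\le\eta .$$

**Theorem 6 (Memorization).** Let $0\le\theta\le B$. The following hold as $\Lambda\to\infty$, uniformly in $d$, $T$ and $\beta$.

(a) Some model fits $(1-o(1))\,d\Lambda$ prompts with error $O(\log\Lambda/\Lambda)$.

(b) For fixed $\eta<1/2$, no model fits more than $(1+o(1))\,d\Lambda/(1-h(\eta))$ prompts with error $\eta$.

*Proof.* See Appendix A.8. ∎

### 5.3 Number of training prompts

A learner receives $n$ independent prompts from $\rho$ and returns a bias $\widehat\delta$. Its *excess risk* is $\sup_{\delta\in[0,B]^V}J(\delta)-\mathbb E J(\widehat\delta)$.

**Theorem 7 (Prompt complexity).** There are universal constants $c,C>0$ such that the following hold for all $d,T,n\ge1$ and $0\le\theta\le B$.

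(a) For every base model, reward in $[0,1]$ and distribution $\rho$, a bias in $[0,B]^V$ that maximizes the expected reward on the training prompts has excess risk at most $C\sqrt{d\Lambda/n}$.

(b) There are a base model and an accuracy reward such that every learner, even one that knows both, has excess risk at least $c\min\{1,\sqrt{d\Lambda/n}\}$ for some $\rho$.

*Proof.* See Appendix A.9. ∎

## 6 Discussion

**The decoding rule matters.** Consider a guarantee that competes with the best bias and assumes nothing about the base model. At temperature one and fixed $B\ge1$, it needs order $d\log(2T)/\varepsilon^2$ prompts. Under greedy decoding it needs order $dT/\varepsilon^2$. The decoding rules used in the analysis and in the experiments of [1] thus differ exponentially in their dependence on the horizon. Better smoothing, better estimators and more rollouts cannot change either rate.

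**Tied biases.** All three theorems hold for biases tied within $K\ge2$ fixed clusters, with $d=K-1$. For the upper bounds, merge each cluster into one token as in the proof of Lemma 13. For the lower bounds, use one token from each cluster. For example, at $T=1024$ the 32-cluster parameterization in [1] has worst-case greedy capacity at least $31{,}744$ in exact arithmetic.

## 7 Limitations

**Worst-case models.** The lower bounds use constructed models, so they do not show that a pretrained model overfits. We do not impose the factorization assumption of [1], under which fewer prompts may suffice. Theorem 7(a) bounds the number of prompts and gives no bound on rollouts or running time.

**Precision and lower-order terms.** Proposition 2 uses $T+1$ bits in each bias entry. With $w$-bit entries, at most $Vw$ prompts can be shattered. Theorem 6 describes the analogous limit imposed by sampling noise. We do not determine the second-order term of $D(d,T)$, and Theorem 4(c) comes with no explicit rate.

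## 8 Conclusion

In the worst case, each coordinate of a logit bias stores asymptotically one bit for every greedily decoded token, whatever the vocabulary size. At a fixed positive temperature and fixed bias range, it stores half a bit for every doubling of the horizon. These rates determine how many prompts assumption-free logit-bias adaptation needs. It remains open which measurable properties of pretrained models allow fewer.

## Appendix A: Proofs

Sections A.1–A.6 give the lemmas on greedy decoding. Sections A.7–A.9 prove the theorems.

Let $G(d,n,T)$ be the maximum number of distinct $n$-tuples of greedy completions that $n$ prompts produce as the bias varies. Put
$$N(d,T)=G(d,d,T),\qquad \psi(T)=\sup_{d\ge1}\frac{\log N(d,T)}{d}.$$
For $d=0$ both counts equal one.

### A.1 Generic instances and histograms

Given a model and $n$ prompts, choose one bias for each attainable tuple of completions, normalized so that $\delta_0=0$. Call this finite set $W$.

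Subtract $\epsilon a$ from every logit of token $a$, for a small $\epsilon>0$. This preserves the completions of all $\delta\in W$ and makes every maximizer along them unique. A further, smaller perturbation makes the logits, indexed by prompt, prefix and token, linearly independent over $\mathbb Q$. We call the result a *generic instance*. To bound $G$, it suffices to bound $|W|$ for generic instances.

Write $S(z,\ell)$ for the set of maximizers of $z+\ell$.

**Lemma 8.** Fix $\ell^1,\dots,\ell^m$. As $z$ varies, the tuple $(S(z,\ell^j))_j$ is determined by the sizes $|S(z,\ell^j)|$ together with the counts $|\{j:a\in S(z,\ell^j)\}|$, $a\in\mathbb V$. In particular, at most $\binom{m+d}{d}\le2^{2\sqrt{md}}$ of these tuples consist of singletons.

*Proof.* Suppose $z$ and $z'$ give different tuples $(S_j)$ and $(S'_j)$ with the same sizes and counts. Then
$$\sum_j\sum_{a\in S_j}(z_a+\ell^j_a)>\sum_j\sum_{a\in S'_j}(z_a+\ell^j_a).$$
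The $z$-terms cancel. The same argument with $z'$ gives the opposite strict inequality, a contradiction.

For singletons there are $\binom{m+d}d$ possible count vectors. The last estimate follows from $\binom{m+d}{d}\le 2^{(m+d)h(m/(m+d))}$ and $h(x)\le2\sqrt{x(1-x)}$. ∎

Applying the lemma at each step gives $N(d,T)\le4^{dT}$. The model of Proposition 2 gives $N(d,T)\ge 2^{dT}$. Hence
$$T\le\psi(T)\le2T.\tag{1}$$

### A.2 The least consistent bias

**Lemma 9.** In a generic instance, fix a prefix length for each of the $n$ prompts. To each tuple of prefixes generated by some $\delta\in W$ one can assign disjoint sets $O_1,\dots,O_n\subseteq\{1,\dots,d\}$ with the following properties.

(a) The prefixes of any set of prompts containing $\{j:O_j\neq\emptyset\}$ determine the whole tuple.

(b) The set $O_j$, the prefixes of the other prompts, and the first $s-1$ tokens of prefix $j$ determine a set of at most $|O_j|+1$ tokens that contains token $s$ of prefix $j$.

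*Proof.* Fix $\gamma>0$ smaller than every winning margin of every $\delta\in W$. Fix $M$ such that all entries of all $\delta\in W$ are at least $-M$.

Represent the constraint $z_y\ge z_a+w$ by an arc $a\to y$ of weight $w$. Include base arcs $0\to y$ of weight $-M$ for $y\ne0$. For each step of prefix $j$, with logits $\ell$ and winner $y$, include arcs $a\to y$ of weight $\ell_a-\ell_y+\gamma$ for all $a\ne y$. We say that prompt $j$ *owns* these arcs.

The generating bias satisfies all the constraints, so there is no positive cycle. Let $\mu_y$ be the largest weight of a path from $0$ to $y$. Then $\mu$ satisfies all the constraints, so it reproduces all the prefixes with unique maximizers. Every token is reachable from $0$ along arcs that are tight at $\mu$. Choose a spanning tree of such arcs directed away from $0$, and let $O_j$ be the set of heads of the tree arcs owned by $j$. These sets are disjoint.

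For (a), the base arcs and the arcs of the given prompts include the tree. Longest paths in this subgraph therefore give $\mu$, and $\mu$ determines all the prefixes.

For (b), let $g^a_y$ be the largest weight of a path from $a$ to $y$ that uses no arc owned by $j$. Here $g^a_a=0$, and $g^a_y=-\infty$ if there is no such path. The other prefixes determine each vector $g^a$, and $\mu_a+g^a_y\le\mu_y$ for all $a,y$.

Let $y$ be token $s$ of prefix $j$, and let $\ell$ be the logits at that step. On the tree path from $0$ to $y$, let $a$ be the head of the last arc owned by $j$, or $a=0$ if there is none. Then $\mu_y=\mu_a+g^a_y$. For every $y'\ne y$,
$$\mu_a+g^a_{y'}+\ell_{y'}\le\mu_{y'}+\ell_{y'}<\mu_y+\ell_y=\mu_a+g^a_y+\ell_y .$$
So $y$ is the unique maximizer of $g^a+\ell$ for some $a\in O_j\cup\{0\}$. ∎

At most $d$ of the sets $O_j$ are nonempty, so part (a) gives
$$G(d,n,T)\le\binom nd\,N(d,T)\qquad(n\ge d).\tag{2}$$

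### A.3 Many outcomes force many ties

Call $X\subseteq\mathbb R^V$ *tropically convex* if it is closed under adding constant vectors and under the coordinatewise maximum $z\vee z'$. Intersections preserve this property.

The set $S(z\vee z',\ell)$ equals $S(z,\ell)$, $S(z',\ell)$ or their union. Hence each of the following conditions on $z$ defines a tropically convex set:
$$S(z,\ell)=\{a\},\qquad \min S(z,\ell)=a,\qquad |S(z,\ell)|\ge k+1.$$

**Lemma 10.** Let $X$ be tropically convex. The number of tuples $(\min S(z,\ell^j))_{j\le m}$ with $z\in X$ is at most the size of
$$\mathcal D(X)=\{k\in\mathbb N^m:\ \text{some } z\in X\text{ has }|S(z,\ell^j)|\ge k_j+1\text{ for all }j\}.$$

*Proof.* We use induction on $m$, the case $m=0$ being immediate. For an attainable tuple $\sigma$ of the first $m-1$ winners, let $X_\sigma\subseteq X$ be the tropically convex set that produces it. Suppose the last winner takes $n_\sigma$ values on $X_\sigma$.

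Choose a witness for each value and shift it so that $\max_a(z_a+\ell^m_a)=0$. The coordinatewise maximum of these witnesses lies in $X_\sigma$ and has at least $n_\sigma$ maximizers for $\ell^m$. So $\sigma$ occurs on
$$X^{(k)}=X\cap\{z:|S(z,\ell^m)|\ge k+1\}$$
for each $k=0,\dots,n_\sigma-1$.

Therefore $\sum_\sigma n_\sigma$ is at most the sum over $k$ of the number of $(m-1)$-tuples occurring on $X^{(k)}$. By induction, the $k$-th summand is at most the number of elements of $\mathcal D(X)$ with last coordinate $k$. ∎

### A.4 Ties in a random subset

For $0<p<1$, let $\zeta(p)=\sqrt p-\log(1-2^{1-1/\sqrt p})$. This is positive and tends to $0$ as $p\to0$.

**Lemma 11.** Let $\mathcal D\subseteq\mathbb N^m$ be finite and nonempty. Let $R$ contain each index independently with probability $p$. Then
$$f(\mathcal D):=\mathbb E\max_{k\in\mathcal D}\sum_{j\in R}k_j\ \ge\ p\,\big(\log|\mathcal D|-m\zeta(p)\big).$$

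*Proof.* We again use induction on $m$, starting from $m=0$. Let $\mathcal D_i\subseteq\mathbb N^{m-1}$ be the slice with last coordinate $i$. Put $\pi_i=|\mathcal D_i|/|\mathcal D|$ and $\pi_*=\max_i\pi_i$, and let
$$\kappa=\max_{i:\pi_i>0}\,(i+p\log\pi_i).$$

Since $\pi_i\le2^{(\kappa-i)/p}$, the indices $i\ge\kappa+\sqrt p$ have total mass at most $2^{1-1/\sqrt p}<1$. The remaining mass lies on $\{0,\dots,i_0\}$ for some integer $0\le i_0<\kappa+\sqrt p$. Using $\log(i_0+1)\le i_0$, we obtain
$$-\log\pi_*\le\kappa+\zeta(p).$$

If $m\in R$, restrict to a slice attaining $\kappa$. Otherwise restrict to a largest slice. The induction hypothesis gives
$$f(\mathcal D)\ge p\,\big[\log|\mathcal D|-(m-1)\zeta(p)+\kappa+(1-p)\log\pi_*\big].$$
Finally, $\kappa+(1-p)\log\pi_*\ge\kappa+\log\pi_*\ge-\zeta(p)$. ∎

### A.5 Random head starts

Take a generic instance with $d$ prompts. Draw $\delta$ uniformly from $W$ and put $\mathcal H=\log|W|$. Let $Y_{j,s}$ be token $s$ of completion $j$ for $1\le s\le T$, and a fixed blank for all other integers $s$. For $u\in\mathbb Z^d$, define
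$$F(u)=(Y_{j,s}:s\le u_j,\ 1\le j\le d),\qquad \phi_j(u)=H\big(Y_{j,u_j+1}\mid F(u)\big).$$

Fix $\Delta>1$ and put $q=1-1/\Delta$. Let $\xi_1,\dots,\xi_d$ be independent, with $\Pr[\xi_j=k]=(1-q)q^k$ for $k\in\mathbb N$. Set $U(t)=t\mathbf 1+\xi$. Entropies below are computed for fixed $\xi$, and the outer expectation is over $\xi$. With $e_j$ the $j$-th unit vector, define
$$I_t=\mathbb E\,H\big(F(U(t+1))\mid F(U(t))\big),\qquad A(s)=\sum_{t\in\mathbb Z}\sum_{j=1}^d\mathbb E\,\phi_j\big(U(t)+se_j\big).$$
Each $A(s)$ is finite, being at most $dT\log V$.

**Lemma 12.**

(a) $\sum_tI_t=\mathcal H$, every $I_t$ is at most $2d$, $I_t=0$ for $t\ge T$, and $\sum_{t<0}I_t\le4d\Delta$.

(b) For $s\ge0$, we have $A(-s)\ge q^s\mathcal H$ and $A(s)\le q^{-s-1}\mathcal H$.

*Proof.* (a) The first claim is the chain rule. If $m$ prompts emit a nonblank token in a step, Lemma 8 bounds the entropy of that step by $2\sqrt{md}\le2d$. For $t\ge T$ we have $m=0$.

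For $t<0$, prompt $j$ can emit a nonblank token only if $\xi_j\ge-t$, so $\mathbb Em\le dq^{-t}$. Jensen's inequality gives $I_t\le2dq^{-t/2}$. These terms sum to at most $2d/(1-\sqrt q)\le4d\Delta$.

(b) Every nonnegative function $g$ satisfies $\mathbb Eg(\xi_j+1)\le q^{-1}\mathbb Eg(\xi_j)$. Hence $A(s+1)\le A(s)/q$ for all integers $s$.

The chain rule, together with the fact that conditioning reduces entropy, gives
$$\sum_j\phi_j(u+\mathbf 1-e_j)\le H\big(F(u+\mathbf 1)\mid F(u)\big)\le\sum_j\phi_j(u).$$
Summing along $u=U(t)$ and taking expectations gives $A(-1)\le\mathcal H\le A(0)$. The two facts together prove (b). ∎

### A.6 Eliminating dimensions

**Lemma 13.** In the setting of Section A.5, let $u\in\mathbb Z^d$, let $L\ge1$ be an integer, and put $v=u+L\mathbf 1$. For $0<p<1$,
$$
\begin{aligned}
H\big(F(v)\mid F(u)\big)\le{}& p\sum_j\sum_{s=0}^{L-1}\phi_j(u+se_j)+6d\\
&+\psi(L)\Big[(1+p\zeta(p))\,d-p\,H\big(F(v+\mathbf 1)\mid F(v)\big)\Big].
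\end{aligned}
$$

*Proof.* Call $j$ *active* if $0\le v_j<T$. For active $j$, let $\ell^j$ be the logits at step $v_j+1$. These are determined by $F(v)$. Let $R$ contain each active index with probability $p$, independently of each other and of $\delta$.

*Step 1: Choose a bias with many ties.* Let $X$ be the set of biases that reproduce $F(v)$ with unique maximizers. It is tropically convex and contains $\delta$. As a function of $F(v)$ and $R$, choose $z\in X$ to maximize
$$k=\sum_{j\in R}(|S_j|-1),\qquad\text{where } S_j=S(z,\ell^j).$$
Lemma 10 gives $H(F(v+\mathbf 1)\mid F(v))\le\mathbb E\log|\mathcal D(X)|$. Lemma 11 then gives
$$\mathbb Ek\ge p\,H\big(F(v+\mathbf 1)\mid F(v)\big)-p\zeta(p)d.\tag{3}$$

Form the bipartite graph on $R$ and $\mathbb V$ that joins $j$ to the tokens in $S_j$. Summing the tie equations around a cycle would give a nontrivial rational relation among the logits, so this graph is a forest. It has $d+1+|R|$ vertices and $k+|R|$ edges. It therefore has $d+1-k$ components, each containing a token. In particular, $k\le d$.

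*Step 2: Describe the ties.* Fix $R$. Let $Z$ consist of the symbols $Y_{j,s}$ with $j\in R$ and $u_j<s\le v_j$. Then
$$H(Z\mid F(u))\le\sum_{j\in R}\sum_{s=0}^{L-1}\phi_j(u+se_j).$$

The pair $(F(u),Z)$ determines $\ell^j$ for every $j\in R$. The sizes of $(S_j)_{j\in R}$ have at most $\binom{2d}d\le4^d$ possibilities. Given the sizes, the counts have a fixed sum of at most $2d$, so they have at most $\binom{3d}{d}\le8^d$ possibilities. By Lemma 8, describing $(S_j)_{j\in R}$ takes at most $5d$ further bits.

*Step 3: Describe the rest in lower dimension.* The data described so far determine the affine space
$$\{z':\ z'_a+\ell^j_a=z'_{a'}+\ell^j_{a'}\ \text{ for all }j\in R\text{ and }a,a'\in S_j\},$$
which contains $z$. Fix a point $z^0$ in it that depends only on these data. Then $z-z^0$ is constant on the tokens of each component of the forest.

Merge each component into one token. At each prefix, its logit is the largest value of $z^0_a+\ell_a$ in the component, and emitting it means emitting the smallest token attaining that value. This defines a model with $d+1-k$ tokens.

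The greedy continuations of $F(u)$ under $z$ correspond to greedy continuations in the merged model under the bias $z-z^0$. Each prompt takes at most $L$ nonblank steps between $u$ and $v$. Since $z$ reproduces $F(v)$, inequality (2) bounds the number of remaining possibilities for $F(v)$ by
$$G(d-k,d,L)\le2^d\cdot2^{\psi(L)(d-k)}.$$

Add the entropy costs from Steps 2 and 3, average over $R$, and apply (3). ∎

### A.7 Greedy capacity (Theorem 4)

*Proof.* If $n\ge d$ prompts are shattered, then (2) gives $2^n\le(en/d)^dN(d,T)$. By (1), this forces $n/d=O(T)$. Substituting back,
$$\frac{D(d,T)}d\le\frac{\log N(d,T)}d+O(\log(2T)).\tag{4}$$
Together with (1) and Proposition 2, this proves **(a)**.

**(b)** Work in the setting of Section A.5, with $|W|=N(d,T)$. Put $\lambda=\log(ed)$ and fix an integer $L\ge1$. Define
$$E(u)=\sum_jH\big(F(u)\mid F(u-Le_j)\big)=\sum_j\sum_{s=1}^L\phi_j(u-se_j).$$

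Apply Lemma 9 to the prefixes in $F(u)$. By part (b) of that lemma, the $j$-th conditional entropy is at most
$$H(O_j)+L\,\mathbb E\log(1+|O_j|)\le H(O_j)+L\,\mathbb E|O_j|.$$
Since $\sum_{O\subseteq\{1,\dots,d\}}d^{-|O|}\le e$, Gibbs' inequality gives $H(O_j)\le\log e+\mathbb E|O_j|\log d$. The sets $O_j$ are disjoint, so
$$E(u)\le d(L+\lambda).$$

We use this bound at $u=U(t)$ for $1\le t<T+L$. For $t\ge T+L$ we have $E(U(t))=0$. For $t\le0$ we use $E(u)\le H(F(u)\mid F(u-L\mathbf 1))$, which follows from the chain rule. By Lemma 12(a), the times $t\le0$ contribute at most $4d\Delta L$ in expectation. Lemma 12(b) now gives
$$Lq^L\mathcal H\le\sum_{s=1}^LA(-s)=\sum_t\mathbb E\,E(U(t))\le(T+L)\,d\,(L+\lambda)+4d\Delta L .$$

If $T\ge\lambda$, put $x=(T/\lambda)^{1/3}$, $L=\lceil\lambda x\rceil$ and $\Delta=2Lx$. Then $q^L\ge1-1/(2x)$, so $q^{-L}\le1+1/x$. Also $\lambda/L\le1/x$, and $L$ and $\Delta$ are both at most $4T/x$. Hence
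$$\mathcal H/d\le T+O(T/x)=T+O(T^{2/3}\lambda^{1/3}).$$
If $T<\lambda$, the same bound follows from (1). Since $\lambda=O(\log V)$, inequality (4) proves (b).

**(c)** Conditioning on the first $T$ steps gives $N(d,T+T')\le N(d,T)N(d,T')$. So $\psi$ is subadditive, and by Fekete's lemma and (1),
$$\alpha=\lim_{T\to\infty}\psi(T)/T$$
exists and lies in $[1,2]$. By (4), it suffices to show that $\alpha\le1$.

Fix $p$, $L$ and $\Delta$. For each $T$, choose $d=d(T)$ and a generic instance with $d$ prompts such that $\mathcal H/(dT)\to\alpha$. Let $\mathcal H'=\sum_{t\ge L}I_t$. Lemma 12(a) gives $0\le\mathcal H-\mathcal H'\le4d\Delta+2dL$, so $\mathcal H'/(dT)\to\alpha$ as well.

Apply Lemma 13 at $u=U(t)$, take expectations, and sum over $0\le t<T$. The three sums that arise are as follows.

- The left side is $\sum_{t=0}^{T-1}\sum_{s=0}^{L-1}I_{t+s}\ge L\mathcal H'$.
- The terms in $\phi_j$ total at most $p\sum_{s=0}^{L-1}A(s)\le pLq^{-L}\mathcal H$, by Lemma 12(b).
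- The entropies inside the bracket total $\sum_{t=0}^{T-1}I_{t+L}=\mathcal H'$.

Therefore
$$L\mathcal H'\le pLq^{-L}\mathcal H+6dT+\psi(L)\big[(1+p\zeta(p))\,dT-p\mathcal H'\big].$$
Divide by $dTL$. Let $T\to\infty$, then $\Delta\to\infty$, and then $L\to\infty$. We obtain
$$\alpha\le p\alpha+\alpha\,\big(1+p\zeta(p)-p\alpha\big),$$
which rearranges to $\alpha\le1+\zeta(p)$. Letting $p\to0$ gives $\alpha=1$. ∎

### A.8 Memorization (Theorem 6)

We first record two standard facts for $\theta>0$.

*Fixing the noise.* Add $\theta$ times an independent standard Gumbel variable to every logit. Greedy decoding of the perturbed model then has law $p_\delta$, for every $\delta$. Conditional on the noise, all our greedy bounds apply.

*Covering.* If $\pi'\propto\pi e^g$, Hoeffding's lemma gives, in nats,
$$\mathrm{KL}(\pi\|\pi')=\ln\mathbb E_\pi e^{g-\mathbb E_\pi g}\le\|g\|_\infty^2/2.$$
As in the reward-gap proof of [1], the chain rule and Pinsker's inequality then give
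$$\mathrm{TV}\big(p_\delta(\cdot\mid x),p_{\delta'}(\cdot\mid x)\big)\le\sqrt T\,\|\delta-\delta'\|_\infty/(2\theta).$$
Subtracting $\delta_0$ maps $[0,B]^V$ into $\{0\}\times[-B,B]^d$. So for each $\gamma>0$, a grid of at most
$$(1+\beta\sqrt T/\gamma)^d\tag{5}$$
biases approximates every admissible bias within total variation $\gamma$ on every prompt.

*Proof of (a).* For $\theta=0$, scale the model of Proposition 2 by $B$. For $\theta>0$, put
$$s=\min\{T,\lfloor\log\beta\rfloor\},\quad T'=T-s,\quad s'=\big\lfloor\tfrac12\log\max\{T',1\}\big\rfloor,\quad k=s+s'.$$

We first check that $k\ge\Lambda-O(\log(2\Lambda))$. If $s=T$, then $k=\Lambda$. If $s\le T/2$, then $k\ge\Lambda-4$. In the remaining case, $T<2s\le2\Lambda$, and so $k\ge s\ge\Lambda-2-\frac12\log(2\Lambda)$. We may therefore assume $k\ge2$.

The prompts are pairs $(i,j)$ with $1\le i\le d$ and $1\le j\le k$. Token $0$ has logit $0$. A *query at $c$* gives token $i$ the logit $-\theta c$. All other logits are so low that, for every admissible bias, another token appears in the completion with probability at most $1/k$. We ignore those tokens at an additive cost of $1/k$ in the error.

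Take $\delta_0=0$, and draw the values $\delta_i/\theta$ independently and uniformly from $[0,2^s]$. Fix $i$ and write $u=\delta_i/\theta$. Let $b_{ij}$ be the $j$-th binary digit of $u/2^s$. These labels are independent and uniform, so it suffices to bound the average error under this random bias. A query at $c$ returns token $i$ with probability $\sigma(u-c)$, where $\sigma$ is the logistic function.

*Stage 1.* Run $s$ steps of bisection on $[0,2^s]$, ending with an interval $[c,c+1]$. The queried thresholds are distinct integers. A query at $c'$ points the wrong way with probability at most $e^{-|u-c'|}$. If $|u-c|>1+\ln k$, then some query at distance more than $\ln k$ from $u$ pointed the wrong way. Summing over the integers, this has probability at most $4/k$.

*Stage 2.* Query $c$ for the remaining $T'$ steps. Let $\widehat u$ be the point within $1+\ln k$ of $c$ for which $\sigma(\widehat u-c)$ is closest to the observed frequency of token $i$. If $T'=0$, put $\widehat u=c$.

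On this interval $\sigma'\ge1/(4ek)$. When $T'\ge1$, the frequency has standard deviation at most $1/(2\sqrt{T'})$. So, conditional on $u$ and a successful first stage,
$$\mathbb E|\widehat u-u|\le2ek\,2^{-s'},$$
and this also holds when $T'=0$. By Markov's inequality, $|\widehat u-u|\le2ek^22^{-s'}$ except with a further probability $1/k$.

The answer on prompt $(i,j)$ is $\lfloor2^{j-s}\widehat u\rfloor\bmod2$. Outside the failure events, it is correct unless $u$ lies within $2ek^22^{-s'}$ of a multiple of $2^{s-j}$. The average error is therefore at most
$$\frac6k+\frac1k\sum_{j=1}^k\min\{1,\ 4ek^22^{j-k}\}=O\Big(\frac{\log k}k\Big).\qquad∎$$

*Proof of (b).* We may assume $n\ge d$. Let $\widehat b$ be the answers generated under an optimal bias for the labels $b$. Fano's inequality in each coordinate and the concavity of $h$ give $I(b;\widehat b)\ge n(1-h(\eta))$.

Suppose first that $\Lambda=T$. Condition on the Gumbel noise, if any, which is independent of $b$. By (2),
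$$n(1-h(\eta))\le\log G(d,n,T)\le d\log(en/d)+d\psi(T).$$
Section A.7 shows that $\psi(T)=(1+o(1))T$, and the claim follows.

Otherwise $\Lambda=1+\log(\beta\sqrt T)$. Round the bias to the grid (5) with $\gamma=1/\Lambda$. The error increases by at most $1/\Lambda$, and the answers now depend on $b$ only through the grid point. For large $\Lambda$ this gives
$$n\big(1-h(\eta+1/\Lambda)\big)\le d\log(1+\Lambda2^\Lambda)=(1+o(1))\,d\Lambda.\qquad∎$$

### A.9 Prompt complexity (Theorem 7)

*Proof of (a).* We use three standard facts about classes of $[0,1]$-valued functions [13, Chapters 4–5].

1. The expected excess risk of empirical maximization is at most a constant times the expected Rademacher complexity.
2. A binary class of VC dimension at most $D$, where $D\ge1$, has Rademacher complexity $O(\sqrt{D/n})$.
3. A class with sup-norm covering numbers at most $\mathcal N(\gamma)$ has Rademacher complexity $O\big(n^{-1/2}\int_0^1\sqrt{\log(2\mathcal N(\gamma))}\,\mathrm d\gamma\big)$.

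Our class consists of the functions $x\mapsto\mathbb E_{Y\sim p_\delta(\cdot\mid x)}r(x,Y)$. Write $r=\int_0^1\mathbf 1\{r>w\}\,\mathrm dw$, and represent sampling by Gumbel noise. Moving the averages over $w$ and over the noise outside the supremum can only increase the Rademacher complexity. Each resulting binary class has VC dimension at most $D(d,T)=O(dT)$, by Theorem 4(a). This gives the bound $O(\sqrt{dT/n})$.

For $\theta>0$, the third fact and (5) give the bound $O\big(\sqrt{d(1+\log(\beta\sqrt T))/n}\big)$. Take the smaller of the two. ∎

*Proof of (b).* We first show that some model fits $M=\Omega(d\Lambda)$ prompts with error $0.4$. For $\theta=0$ this is Proposition 2, scaled by $B$. For $\Lambda$ above a universal constant it is Theorem 6(a).

In the remaining case, $d$ prompts suffice. On prompt $i$, make one query at $1/2$ and answer whether token $i$ appeared. With $\delta_0=0$ and $\delta_i=\theta b_i$, the error is $\sigma(-1/2)<0.38$, plus an arbitrarily small contribution from the other tokens.

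Now replace each of the $M$ prompts $x$ by two copies $(x,0)$ and $(x,1)$. The model and the answer map treat the copies identically, and the correct answer to $(x,\omega)$ is $\omega$. Put
$$\gamma=\tfrac1{30}\min\{1,\sqrt{M/n}\}.$$
For $b\in\{0,1\}^M$, let $\rho_b$ choose $x$ uniformly and set $\omega=b_x$ with probability $\frac12+\gamma$. If $P_x(\delta)$ is the probability of answering $1$ on $x$, then
$$J_b(\delta)=\frac12+\frac\gamma M\sum_x(2b_x-1)(2P_x(\delta)-1).$$
For uniformly random $b$, the fitting property gives $\mathbb E_b\sup_\delta J_b(\delta)\ge\frac12+0.2\gamma$.

We bound the learner by Assouad's argument. If $b$ and $b'$ differ in one coordinate, the KL divergence between the two laws of the training sample is
$$\frac nM\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16n\gamma^2}M .$$
By Pinsker's inequality, their total variation distance is at most $\sqrt8/30<0.1$. Pairing the vectors $b$ that differ only at $x$ gives
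$$\mathbb E\big[(2b_x-1)(2P_x(\widehat\delta)-1)\big]\le0.1$$
for every $x$. Hence $\mathbb EJ_b(\widehat\delta)\le\frac12+0.1\gamma$.

The excess risk averaged over $b$ is thus at least $0.1\gamma$. So for some $\rho_b$ it is at least $0.1\gamma=\Omega\big(\min\{1,\sqrt{d\Lambda/n}\}\big)$. ∎
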